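# A short proof of the Bickel–Chen theorem on the consistency of modularities

Claude

*Autonomous unpublished manuscript*

**Bickel and Chen showed that a broad class of modularities recover the communities of a block model exactly once the average degree grows faster than log n, with an error probability exponentially small in that degree. The existing proof first establishes approximate recovery and then removes the remaining errors by a Taylor expansion in the noise. We give a one-stage proof. The block counts of a candidate assignment are compared with a mixture of the observed counts of the true assignment, instead of with their expectation. A compactness argument and Bernstein's inequality then handle all candidates together.**

modularity | block model | exact recovery | confusion matrix

The block model of Holland, Laskey and Leinhardt (1) is the usual testing ground for methods that divide a network into communities. Many such methods, notably that of Newman and Girvan (2), maximize a "modularity," a function of the sizes of the proposed groups and of the numbers of edges between them. Bickel and Chen (3) gave general conditions under which the maximizer classifies every vertex correctly. Zhao, Levina and Zhu (4) extended the result to degree-corrected models. Both proofs contained the same error, which the five authors repaired in ref. 5.

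The repaired argument is the simplest proof of the general theorem that we know of. It centers the block counts of each assignment at their conditional expectation and proceeds in two stages. First, a uniform law of large numbers shows that the maximizer misclassifies a vanishing fraction of the vertices. Then further maximal inequalities are used to exclude assignments with few errors. The second stage is delicate, because the noise in the counts can be much larger than the cost of misplacing one vertex. The noise at the candidate must be shown to cancel the noise at the truth after both have passed through a nonlinear function, and ref. 5 does this by Taylor expansion. Later work on particular criteria (6–8) keeps the two stages.

Our proof rests on a different centering. Let $O(\mathbf e)$ be the matrix of block counts of an assignment $\mathbf e$, let $\mathbf c$ be the true assignment, and let $T_{ab}$ be the fraction of community $b$ to which $\mathbf e$ gives label $a$. We compare

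$$O(\mathbf e)\qquad\text{with}\qquad T\,O(\mathbf c)\,T^\top .$$

The two agree when $\mathbf e=\mathbf c$, so there is no noise at the truth to cancel. In general their difference is small relative to the number of misclassified vertices times the average degree, whether one vertex is misclassified or most are. The Lipschitz property of the modularity is then enough to control its effect. We need no preliminary consistency result, no separate treatment of small and large errors, and no expansion in the noise.

The framework, and the use of Bernstein's inequality with a union bound over the number of errors, come from refs. 3–5. The matrix $T$ is the confusion matrix of ref. 3 with normalized columns. It appears as the "signature" of a partition in Bhamidi et al. (9), who also align labels by maximizing its trace. We have not seen the centering above used for this theorem.

We state the model and the theorem, examine the smoothness hypothesis, and end with a discussion and open problems. The complete proof is in the Appendix. The only result it quotes is Bernstein's inequality.

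## Block Models

Fix $K\ge2$, a probability vector $\pi$, and a symmetric nonnegative $K\times K$ matrix $S$ with $\pi^\top S\pi=1$. The labels $\mathbf c=(c_1,\dots,c_n)$ are independent with distribution $\pi$. The adjacency matrix $A$ is symmetric with zero diagonal. Given $\mathbf c$, its entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho_nS_{c_ic_j}$. Thus $\rho_n\le 1$ is the probability of an edge and $\lambda_n=(n-1)\rho_n$ is the expected degree. The sum $L=\sum_{i,j}A_{ij}$ has mean $\mu_n=n\lambda_n$.

For an assignment $\mathbf e\in\{1,\dots,K\}^n$, put

$$O_{ab}(\mathbf e)=\sum_{i,j}A_{ij}\,1\{e_i=a,\ e_j=b\},\qquad n_a(\mathbf e)=\#\{i:e_i=a\},\qquad f_a(\mathbf e)=\frac{n_a(\mathbf e)}{n},$$

and $|\mathbf e-\mathbf c|=\#\{i:e_i\ne c_i\}$. We write $\mathcal D(v)$ for the diagonal matrix with diagonal $v$, and $\|\cdot\|$ for the largest absolute entry.

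## Modularities and Their Consistency

A modularity is a criterion

$$Q(\mathbf e)=F(x(\mathbf e)),\qquad x(\mathbf e)=\Big(\frac{O(\mathbf e)}{\mu_n},\ \frac{L}{\mu_n},\ \mathbf f(\mathbf e)\Big). \tag{1}$$

Here $F$ is defined on triples $x=(M,r,t)$ consisting of a symmetric nonnegative matrix, a nonnegative number and a probability vector. The population value of $x(\mathbf c)$ is $x_0=(W,1,\pi)$, where $W=\mathcal D(\pi)S\mathcal D(\pi)$.

Call a $K\times K$ matrix *stochastic* if it is nonnegative and its columns sum to 1. Such matrices act on triples by

$$T\circ(M,r,t)=(TMT^\top,\ r,\ Tt).$$

Labels can only be recovered up to the symmetries of the criterion. Let $\Gamma$ be the group of permutation matrices $\sigma$ with $F(\sigma\circ x)=F(x)$ for all $x$, and identify these with permutations of the labels. Set

$$\operatorname{dist}(\mathbf e,\mathbf c)=\min_{\sigma\in\Gamma}|\sigma\mathbf e-\mathbf c|.$$

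For an estimate $\hat{\mathbf c}$, the statement $\hat{\mathbf c}\ne\mathbf c$ means $\operatorname{dist}(\hat{\mathbf c},\mathbf c)>0$. For the usual modularities $\Gamma$ contains every permutation, and this is the convention made explicit in ref. 4. If $\Gamma$ is trivial, the statement has its literal meaning.

The population criterion is

$$G(R)=F(RSR^\top,1,R\mathbf 1),\qquad R\in\mathcal R=\{R\ge0:\ R^\top\mathbf 1=\pi\}.$$

We use the conditions of ref. 3 in the following form.

**I.** The maximizers of $G$ on $\mathcal R$ are exactly the matrices $\sigma\mathcal D(\pi)$, $\sigma\in\Gamma$.

**II.** Every entry of $\pi$ is positive.

**III.** a) $F$ is Lipschitz. b) $F$ is continuously differentiable on a neighborhood of $x_0$ in its domain. c) For every $R\in\mathcal R$ other than $\mathcal D(\pi)$,

$$\frac{\partial}{\partial\epsilon}\,G\big((1-\epsilon)\mathcal D(\pi)+\epsilon R\big)\Big|_{\epsilon=0+}<0 .$$

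Bickel and Chen impose their conditions throughout an open set $\Theta$ of parameters, require distinct columns in $S$, and require a uniform negative bound in IIIc. We need the conditions only at the true parameter, and only the sign in IIIc. Their IIIb concerns second derivatives, and we examine its wording in the next section.

**Theorem 1.** *Let $F$, $\pi$ and $S$ satisfy I–III. There are positive constants $\kappa,s,C$, depending only on $F,\pi,S$, such that with probability at least $1-Cne^{-s\lambda_n}$,*

$$Q(\mathbf c)-Q(\mathbf e)\ \ge\ \kappa\,\frac{\operatorname{dist}(\mathbf e,\mathbf c)}{n}\qquad\text{for all }\mathbf e. \tag{2}$$

*In particular, if $\lambda_n/\log n\to\infty$ and $\hat{\mathbf c}$ is any maximizer of $Q$, then*

$$\limsup_{n\to\infty}\frac{\log\mathbb P(\hat{\mathbf c}\ne\mathbf c)}{\lambda_n}\le-s<0. \tag{3}$$

See the Appendix for the proof. Applied at each point of $\Theta$, Eq. 3 is the conclusion of theorem 1 of ref. 3. The finite-sample bound also gives consistency as soon as $\lambda_n\ge(2/s)\log n$. The margin in Eq. 2 gives the following directly.

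**Corollary 1.** *On the event in Eq. 2, an assignment whose modularity is within $\eta$ of the maximum has $\operatorname{dist}(\mathbf e,\mathbf c)\le n\eta/\kappa$. On the same event, if a criterion $Q'$ satisfies $\max_{\mathbf e}|Q'(\mathbf e)-Q(\mathbf e)|<\kappa/(2n)$, then every maximizer of $Q'$ is at distance 0 from $\mathbf c$.*

The second assertion applies to criteria built from functions $F_n$ sufficiently close to $F$. A result related to the first, for Newman–Girvan modularity in the balanced planted partition model, is in ref. 9.

## The Smoothness Condition

As printed in ref. 3, IIIb asks that the second directional derivatives of $F$ be continuous, but it names only the direction, and not the base point, as the variable of continuity. Read as saying that $F$ is twice continuously differentiable near $x_0$, it implies our IIIb. We now show that nothing is lost by this reading. For criteria that do not require knowledge of $\rho_n$, the condition can be omitted altogether. For general criteria, continuity in the direction alone would make the theorem false.

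Call $Q$ *scale free* if its set of maximizers is unchanged when $\mu_n$ in Eq. 1 is replaced by any other positive number. Newman–Girvan modularity is an example. For such criteria, the uniformity over $\Theta$ assumed in ref. 3 can take the place of IIIb.

**Proposition 1.** *Let $Q$ be scale free, and assume I, II and IIIa. Suppose there is $C_0>0$ such that, for all parameters $(\pi',S')$ in a neighborhood of $(\pi,S)$, the derivative in IIIc exists and is at most $-C_0\|R-\mathcal D(\pi')\|$. If $\lambda_n/\log n\to\infty$, then Eq. 3 holds for some $s>0$.*

Some normalization such as the factor $\|R-\mathcal D(\pi')\|$ is implicit in ref. 3, since the derivative vanishes at $R=\mathcal D(\pi')$. The proof is a small variation on that of Theorem 1 and follows it in the Appendix.

For the negative assertion, take $K=2$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Define

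$$\psi(u,v)=5|u|\,\chi\Big(\frac{|u|}{v^2}\Big)\,\chi\Big(\frac{|v|^{4/3}}{|u|}\Big),\qquad F(M,r,t)=\operatorname{tr}M-t_1^2-t_2^2+\psi\big(t_1-\tfrac12,\ r-1\big),$$

with $\psi=0$ on the axes. The function $\psi$ is continuous, vanishes outside $\{v^2\le|u|\le|v|^{4/3}\}$, and is smooth away from the origin. Its partial derivatives are $O(1)$ and $O(|u/v|)$, both bounded on that set, so $F$ is Lipschitz. On each line through the origin, $\psi$ vanishes near the origin. Hence at every base point the second directional derivatives of $F$ exist and are continuous in the direction.

Because $\psi(u,0)=0$,

$$G(\mathcal D(\pi))-G(R)=2\sum_a(S_{aa}-1)R_{1a}R_{2a}+2(1-S_{12})\sum_aR_{a1}R_{a2}.$$

So I, II and the uniform version of IIIc hold on a neighborhood of the parameter $\pi=(\frac12,\frac12)$, $S_{11}=S_{22}=\frac32$, $S_{12}=\frac12$, and the columns of $S$ are distinct there.

At this parameter take $\lambda_n=\log^2n$ and $n$ even. The communities have equal sizes with probability of order $n^{-1/2}$. Given this, $v=L/\mu_n-1$ satisfies $v\sqrt{\mu_n/2}\Rightarrow\mathcal N(0,1)$ by the central limit theorem. Thus $2n^{-3/4}\le|v|\le(2n)^{-1/2}$ with conditional probability tending to 1.

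On that event, move a vertex of least degree to the other community. The term $\psi$ rises from 0 to $5/n$. The other terms fall by at most $2L/(n\mu_n)+2/n^2$, which is less than $5/n$ for large $n$. So $\mathbf c$ is not a maximizer. Therefore $\mathbb P(\hat{\mathbf c}\ne\mathbf c)$ is at least a constant times $n^{-1/2}$ for large even $n$, and the upper limit in Eq. 3 is 0.

## Discussion

1. The proof evaluates $F$ only at triples in which the entries of $M$ sum to $r$ and $r$ is close to 1, so IIIa is needed only there. This accommodates Newman–Girvan modularity, for which $F=\operatorname{tr}M/r-\sum_a(M\mathbf 1)_a^2/r^2$.
2. As van der Pas and van der Vaart (6) observed, the likelihood modularity is not Lipschitz. It therefore falls outside the hypotheses of the theorem, both in ref. 3 and here. It is treated directly in refs. 6 and 7.

## Open Problems

1. Our exponent $s$ comes from compactness and is not optimized. Cerqueira and Leonardi (7) reach the sharp recovery threshold for the likelihood, maximized over assignments with groups of linear size. What is the best exponent for a general $F$?
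2. The constants in Lemma 2 below are explicit. A quantitative form of Lemma 1 would be the main step toward letting $K$ grow with $n$.

## Appendix: Proofs

When all true communities are nonempty, associate with each assignment $\mathbf e$ the stochastic matrix

$$T_{ab}(\mathbf e)=\frac{\#\{i:e_i=a,\ c_i=b\}}{n_b(\mathbf c)} .$$

With $T=T(\mathbf e)$, counting gives

$$\mathbf f(\mathbf e)=T\,\mathbf f(\mathbf c),\qquad |\mathbf e-\mathbf c|=\sum_i(1-T_{c_ic_i})\le n\,(K-\operatorname{tr}T). \tag{4}$$

Let $\mathcal T$ be the compact set of stochastic matrices $T$ with $\operatorname{tr}T\ge\operatorname{tr}\sigma T$ for all $\sigma\in\Gamma$. The only member of $\Gamma$ in $\mathcal T$ is the identity $I_K$.

The first lemma says that mixing the communities lowers $F$ at a linear rate.

**Lemma 1.** *There are $\kappa>0$ and a neighborhood $U$ of $x_0$ such that*

$$F(x)-F(T\circ x)\ge2\kappa\,(K-\operatorname{tr}T)\qquad\text{for all }x\in U,\ T\in\mathcal T .$$

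*Proof.* Let $\mathcal H$ be the set of matrices with zero column sums whose off-diagonal entries are nonnegative and sum to 1. For $H\in\mathcal H$, the matrix $I_K+H$ is stochastic. Every stochastic $T\neq I_K$ equals $I_K+dH$ with $d=K-\operatorname{tr}T>0$ and $H\in\mathcal H$. For $(d,H)$ in the compact set

$$\mathcal K=\{(d,H):\ d\ge0,\ H\in\mathcal H,\ I_K+dH\in\mathcal T\}$$

and $x$ near $x_0$, put

$$q(x,d,H)=\frac{F(x)-F\big((I_K+dH)\circ x\big)}{d},$$

defined at $d=0$ by its limit from the right. This function is jointly continuous: at points with $d>0$ because $F$ is, and at points with $d=0$ by IIIb and the mean value theorem.

Now $F(T\circ x_0)=G(T\mathcal D(\pi))$. So $q(x_0,d,H)>0$ for $d>0$ by I and II, and $q(x_0,0,H)>0$ by IIIc with $R=(I_K+H)\mathcal D(\pi)$. Being continuous and positive on the compact set $\{x_0\}\times\mathcal K$, the function $q$ is at least some $2\kappa>0$ on $U\times\mathcal K$ for some neighborhood $U$ of $x_0$. ∎

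We use Bernstein's inequality (10) in this form. If $X$ is a sum of independent variables, each within $b$ of its mean, and $\operatorname{Var}X\le V$, then

$$\mathbb P(|X-\mathbb EX|>z)\le2\exp\{-z^2/(2V+2bz/3)\}.$$

Let $\beta=\max_{a,b}S_{ab}\ge1$. Given $\mathbf c$, consider $X=\sum_{i\ne j}w_{ij}A_{ij}$ with fixed weights satisfying $|w_{ij}|\le1$ and $\sum_{i\ne j}|w_{ij}|\le4m(n-1)$. The independent summands are $(w_{ij}+w_{ji})A_{ij}$, $i<j$, so we may take $b=2$. The variance is at most $2\beta\rho_n\sum_{i\ne j}|w_{ij}|\le8\beta m\lambda_n$. Hence, for $0<\delta\le1$,

$$\mathbb P\Big(|X-\mathbb E(X\mid\mathbf c)|>\tfrac12\delta m\lambda_n\ \Big|\ \mathbf c\Big)\le2\exp\Big(-\frac{\delta^2m\lambda_n}{70\beta}\Big). \tag{5}$$

The second lemma says that relabeling the vertices has nearly the same effect as mixing the communities.

**Lemma 2.** *Let $0<\delta\le1$ and $n\ge1+8\beta/\delta$. Fix $\mathbf c$ with no empty community and $\mathbf e$ with $|\mathbf e-\mathbf c|=m\ge1$. Then*

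$$\mathbb P\Big(\|x(\mathbf e)-T(\mathbf e)\circ x(\mathbf c)\|>\frac{\delta m}{n}\ \Big|\ \mathbf c\Big)\le2K^2\exp\Big(-\frac{\delta^2m\lambda_n}{70\beta}\Big).$$

*Proof.* Write $T=T(\mathbf e)$. The two triples have the same second component and, by Eq. 4, the same third component. The $(a,b)$ entries of their first components differ by $X/\mu_n$, where

$$X=\sum_{i\ne j}w_{ij}A_{ij},\qquad w_{ij}=1\{e_i=a\}\,1\{e_j=b\}-T_{ac_i}T_{bc_j}\in[-1,1].$$

Put $y_i=1\{e_i\ne c_i\}+1-T_{c_ic_i}$, so that $\sum_iy_i=2m$ by Eq. 4. Comparing each term with $1\{c_i=a\}$ shows that $|1\{e_i=a\}-T_{ac_i}|\le y_i$ for every $a$. Therefore $|w_{ij}|\le y_i+y_j$. It follows that $\sum_{i\ne j}|w_{ij}|\le4m(n-1)$, and Eq. 5 applies.

By the definition of $T$, the weights sum to zero over each block $\{(i,j):c_i=k,\ c_j=l\}$, pairs with $i=j$ included. So $\sum_{i,j}w_{ij}S_{c_ic_j}=0$, and

$$|\mathbb E(X\mid\mathbf c)|=\rho_n\Big|\sum_iw_{ii}S_{c_ic_i}\Big|\le4\beta m\rho_n\le\tfrac12\delta m\lambda_n .$$

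Thus $|X|/\mu_n\le\delta m/n$ outside the event in Eq. 5. Take a union over the $K^2$ entries. ∎

**Proof of Theorem 1.** Take $\kappa$ and $U$ from Lemma 1, and shrink $U$ so that $t$ has positive entries throughout it. Let $\Lambda>0$ be a Lipschitz constant of $F$, and set $\delta=\min(1,\kappa/\Lambda)$. Consider the event

$$x(\mathbf c)\in U\qquad\text{and}\qquad\|x(\mathbf e)-T(\mathbf e)\circ x(\mathbf c)\|\le\frac{\delta\,|\mathbf e-\mathbf c|}{n}\quad\text{for all }\mathbf e. \tag{6}$$

Suppose it occurs, and let $\mathbf e$ be any assignment. Replacing $\mathbf e$ by $\sigma\mathbf e$ with $\sigma\in\Gamma$ changes neither side of Eq. 2 and replaces $T(\mathbf e)$ by $\sigma T(\mathbf e)$. We may therefore assume that $T=T(\mathbf e)\in\mathcal T$. With $m=|\mathbf e-\mathbf c|$, Lemma 1 and Eqs. 4 and 6 give

$$Q(\mathbf e)\ \le\ F\big(T\circ x(\mathbf c)\big)+\frac{\kappa m}{n}\ \le\ Q(\mathbf c)-\frac{2\kappa m}{n}+\frac{\kappa m}{n}.$$

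Since $m\ge\operatorname{dist}(\mathbf e,\mathbf c)$, this proves Eq. 2.

It remains to bound the probability that Eq. 6 fails. Fix a small $\eta>0$. By Bernstein's inequality, each $f_a(\mathbf c)$ is within $\eta$ of $\pi_a$ except with probability at most $2e^{-\eta^2n}$. Next apply Eq. 5 with $m=n$ and $w_{ij}=1\{c_i=a,\ c_j=b\}$. It shows that each $O_{ab}(\mathbf c)/\mu_n$ is within $\eta$ of its conditional mean $S_{ab}f_a(\mathbf c)f_b(\mathbf c)+O(1/n)$, except with probability at most $2e^{-\eta^2n\lambda_n/(70\beta)}$. Since $L=\sum_{a,b}O_{ab}(\mathbf c)$ and $\lambda_n\le n$, there are $C_1,s>0$ such that

$$\mathbb P(x(\mathbf c)\notin U)\le C_1e^{-s\lambda_n}$$

for all $n$ beyond a constant $n_0$. We may take $s\le\delta^2/(70\beta)$ and $n_0\ge1+8\beta/\delta$.

At most $(nK)^m$ assignments have $|\mathbf e-\mathbf c|=m$, and the inequality in Eq. 6 is automatic for $m=0$. So by Lemma 2, Eq. 6 fails with probability at most

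$$C_1e^{-s\lambda_n}+2K^2\sum_{m\ge1}\big(nKe^{-s\lambda_n}\big)^m\le(C_1+4K^3)\,ne^{-s\lambda_n},$$

provided $n\ge n_0$ and $nKe^{-s\lambda_n}\le\frac12$. In the remaining cases $Cne^{-s\lambda_n}\ge1$ for a large enough constant $C$, and there is nothing to prove.

Finally, Eq. 2 forces $\operatorname{dist}(\hat{\mathbf c},\mathbf c)=0$. Hence $\mathbb P(\hat{\mathbf c}\ne\mathbf c)\le Cne^{-s\lambda_n}$, and Eq. 3 follows on taking logarithms. ∎

**Proof of Proposition 1.** Condition IIIb was used only in Lemma 1, for small $d$. We reprove that lemma on the set $\mathcal X$ of triples $(M,1,t)$ in which the entries of $M$ sum to 1. Stochastic matrices map $\mathcal X$ into itself.

Every $y=(M,1,t)\in\mathcal X$ near $x_0$ is the population triple of the nearby parameter $(t,\ \mathcal D(t)^{-1}M\mathcal D(t)^{-1})$. So there is $\gamma>0$ such that, for all such $y$ and all $H\in\mathcal H$, the right derivative of $F((I_K+\eta H)\circ y)$ at $\eta=0$ is at most $-2\gamma$.

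Apply this at $y_\epsilon=(I_K+\epsilon H)\circ x$, for $x\in\mathcal X$ near $x_0$ and small $\epsilon\ge0$. The point

$$(I_K+\eta H)\circ y_\epsilon=\big(I_K+(\epsilon+\eta)H+\epsilon\eta H^2\big)\circ x$$

is within $O(\epsilon\eta)$ of $y_{\epsilon+\eta}$, uniformly in $x$ and $H$. By IIIa, the function $\epsilon\mapsto F(y_\epsilon)$ is Lipschitz and has upper right derivative at most $-2\gamma+O(\epsilon)$. Integrating gives $q(x,d,H)\ge\gamma$ for $0<d\le d_0$, where $d_0>0$ is a constant. On the part of $\mathcal K$ with $d\ge d_0$, the compactness argument of Lemma 1 applies unchanged. Thus Lemma 1 holds for $x\in\mathcal X$ near $x_0$.

Since $Q$ is scale free, when $L>0$ the estimate $\hat{\mathbf c}$ maximizes $F(\tilde x(\mathbf e))$, where $\tilde x(\mathbf e)=(O(\mathbf e)/L,\,1,\,\mathbf f(\mathbf e))\in\mathcal X$. If $x(\mathbf c)$ is close enough to $x_0$, then so is $\tilde x(\mathbf c)$, and $\mu_n/L\le2$. Moreover,

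$$\tilde x(\mathbf e)-T(\mathbf e)\circ\tilde x(\mathbf c)=\frac{\mu_n}{L}\,\big(x(\mathbf e)-T(\mathbf e)\circ x(\mathbf c)\big).$$

The proof of Theorem 1 therefore applies to $\tilde x$, with $\delta$ halved. ∎
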